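# The Cost of Reaching Equilibrium with Almost Fully Translucent Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Pass call a player *translucent* if she believes that a change in her strategy may lead the others to change theirs. When such beliefs are unrestricted, they characterize equilibrium through an iterated deletion procedure. They leave open the case where a switch can move a player's beliefs by at most $\epsilon$ in total variation. We ask how far below $\epsilon=1$ an efficient procedure for finding equilibria can reach.

We consider $n$-player games with two strategies per player, and equilibria in independently mixed strategies. Suppose that each player knows only her own payoffs. If $\epsilon\ge 1-2^{-\lceil n/2\rceil}$, then $O(n^2)$ bits of communication suffice to find an equilibrium satisfying common counterfactual belief of rationality. But there is a constant $c>0$ such that, for large $n$ and every $\epsilon\le 1-2^{-cn}$, any randomized protocol needs $2^{cn}$ bits, even if all payoffs are 0 or 1. This lower bound also holds for $\epsilon$-well-supported Nash equilibria. If payoffs must instead be learned by queries, the cost jumps from $O(n^2)$ to $\Omega(2^n)$ as soon as $\epsilon<1$.

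## 1 Introduction

Each of $n$ firms must decide whether to enter a new market. A firm's profit depends on all the decisions, and only the firm itself knows how. Plans leak, so a firm that changes its mind fears that its rivals will react.

If there is no limit to this fear, the firms can settle quickly.

- Each firm publicly discards an option if its best case is worse than the worst case of the other option.
- This is repeated, with best and worst cases computed over the options that remain.
- When nothing more can be discarded, each firm takes the option with the best worst case.

No firm then wants to switch, provided that it expects a switch to bring about the worst remaining case. This follows from Theorem 4.2 of Halpern and Pass (2013), which also shows that the feared reactions are consistent with *common counterfactual belief of rationality* (CCBR). The firms have exchanged $O(n^2)$ bits. Reaching a Nash equilibrium can take exponentially many (Hart and Mansour 2010).

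Now suppose that each firm is sure that a switch has at least one chance in a million of going unnoticed. The argument above breaks down. If one firm wants to imitate a rival, and the rival wants to avoid it, there is no longer an equilibrium in pure strategies. Still, one might hope that a little randomization and a modified deletion procedure would repair so small a change. We show that, when there are many firms, no procedure does.

To state this precisely, we use the $\epsilon$-*counterfactual structures* that Halpern and Pass propose for future study. In these structures, a switch moves a player's beliefs about the others by at most $\epsilon$ in total variation. We can think of $1-\epsilon$ as a guaranteed chance of going unnoticed. For games with two strategies per player, and equilibria in independently mixed strategies, we prove the following.

- If $1-\epsilon\le 2^{-\lceil n/2\rceil}$, then a procedure that deletes strategies, restores some, and deletes again finds an equilibrium satisfying CCBR with $O(n^2)$ bits of communication (Theorem 3.2).
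- For some constant $c>0$ and all large $n$, if $1-\epsilon\ge 2^{-cn}$, then finding an equilibrium takes $2^{cn}$ bits in the worst case. This holds for randomized protocols and payoffs in $\{0,1\}$, even if CCBR is not required (Theorem 4.1).
- If the game is accessible only through payoff queries, then $O(n^2)$ queries suffice for $\epsilon=1$, while $\Omega(2^n)$ are needed for every $\epsilon<1$ (Theorem 5.1).

The second result is the main one. Together with the first, it shows that the largest chance of going unnoticed that is compatible with polynomial communication is $2^{-\Theta(n)}$. We do not determine the constant in the exponent.

Communication was proposed as a measure of the time needed to reach equilibrium by Conitzer and Sandholm (2004) and Hart and Mansour (2010). Our lower bound holds for $\epsilon$-well-supported Nash equilibria, and the closest earlier results concern approximate Nash equilibria. Babichenko and Rubinstein (2017) prove a $2^{\Omega(n)}$ communication bound for a small constant $\epsilon$. Their result covers a more permissive notion of approximation as well. For well-supported equilibria, we extend the range of $\epsilon$ from a small constant to $1-2^{-cn}$.

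Deligkas et al. (2023) study two-strategy graphical games of in-degree $d$. They find a $(1-2/(2^d+1))$-well-supported equilibrium by deletion followed by uniform mixing, and show that any improvement is PPAD-hard. Taking $d=n-1$ gives a gap $1-\epsilon$ of order $2^{-n}$. Our protocol widens the gap to order $2^{-n/2}$. Their reduction spends about $\log(1/(1-\epsilon))$ players on each of its "purify" gates, so in our regime it would have room for only a constant number of them. The recent hardness amplification of Deng et al. (2026) concerns a constant number of players.

Like Babichenko and Rubinstein, we pass from a path-following problem to a fixed-point problem, and then to a game in which some players announce local information about the input. We take the path-following bound from Göös and Rubinstein (2018). The idea of moving forward near a path and backward farther from it is due to Hirsch, Papadimitriou, and Vavasis (1989). Error-correcting codes were used in this setting by Rubinstein (2016), and unary representations by Babichenko (2016). What we add is a fixed-point problem on sparse probability vectors, stored as mixtures of nearly orthogonal codewords. Every quantity that a player consults is then an average over a constant fraction of all the players, so a single concentration bound controls all these quantities with exponentially small error.

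## 2 $\epsilon$-Counterfactual Structures

Fix a finite game with $n\ge2$ players, strategy sets $\Sigma_i$, and utilities $u_i$. We first recall the definitions of Halpern and Pass.

A *finite counterfactual structure* has a finite set $\Omega$ of states. Each state $\omega$ specifies a pure strategy profile $\mathbf s(\omega)$ and, for each player $i$, a distribution $\mathcal{PR}_i(\omega)$ on $\Omega$. This distribution is concentrated on states where $i$ has the same strategy and beliefs as at $\omega$. For each $a\in\Sigma_i$ there is also a closest state $f(\omega,i,a)$ where $i$ plays $a$, which is $\omega$ itself if $\mathbf s_i(\omega)=a$. The *counterfactual belief* $\mathcal{PR}^c_{i,a}(\omega)$ is the image of $\mathcal{PR}_i(\omega)$ under $f(\cdot,i,a)$.

The formula $\mathit{RAT}_i$ holds at $\omega$ if $i$'s expected payoff under $\mathcal{PR}_i(\omega)$ is at least her expected payoff under every $\mathcal{PR}^c_{i,a}(\omega)$. The formula $B_i^*\varphi$ holds if every $\mathcal{PR}^c_{i,a}(\omega)$ gives $\varphi$ probability 1. Let $\mathit{SRAT}_i^0$ be *true*, and let
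$$\mathit{SRAT}_i^{k+1}=\mathit{RAT}_i\wedge B_i^*\Big(\bigwedge_{j\ne i}\mathit{SRAT}_j^k\Big).$$
CCBR holds if $\mathit{SRAT}_i^k$ holds for all $i$ and $k$.

The structure is an $\epsilon$-*counterfactual structure*, where $0\le\epsilon\le1$, if for all $\omega$, $i$, and $a$, the distributions that $\mathcal{PR}_i(\omega)$ and $\mathcal{PR}^c_{i,a}(\omega)$ induce on the other players' strategies and beliefs are within total variation distance $\epsilon$.

### 2.1 Translucent Equilibrium

We use the mixed-strategy equilibrium notion of Capraro and Halpern (2014), restricted to $\epsilon$-counterfactual structures. A mixed profile $\mu$ is always a product distribution.

**Definition 2.1:** A mixed profile $\mu$ is an $\epsilon$-*translucent equilibrium* if there are a finite $\epsilon$-counterfactual structure and a nonempty set $\Omega'$ of states such that, for all $\omega\in\Omega'$ and all $i$,

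- $\mathbf s_i(\omega)$ is in the support of $\mu_i$;
- $\mathcal{PR}_i(\omega)$ is concentrated on $\Omega'$ and induces $\mu_{-i}$ on the others' strategies;
- $\mathit{RAT}_i$ holds at $\omega$.

The equilibrium is *credible* if these can be chosen so that CCBR holds throughout $\Omega'$. ∎

For $\epsilon=1$, the pure equilibria are those of Halpern and Pass's Theorem 4.3, and the credible pure equilibria are those of their Theorem 4.2. Our algorithms find credible equilibria, and our lower bounds apply to all equilibria.

A mixed profile $\mu$ is an $\epsilon$-*well-supported Nash equilibrium* if $u_i(a,\mu_{-i})\ge u_i(a',\mu_{-i})-\epsilon$ for every $i$, every $a$ in the support of $\mu_i$, and every $a'\in\Sigma_i$.

**Lemma 2.2:** *If payoffs lie in $[0,1]$, then every $\epsilon$-translucent equilibrium is an $\epsilon$-well-supported Nash equilibrium.*

**Proof:** Each $a$ in the support of $\mu_i$ is played at some state of $\Omega'$, since another player's beliefs are concentrated on $\Omega'$ and give $a$ positive probability. Rationality at that state gives $u_i(a,\mu_{-i})\ge u_i(a',\nu)$ for some $\nu$ within distance $\epsilon$ of $\mu_{-i}$. The right side is at least $u_i(a',\mu_{-i})-\epsilon$. ∎

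**Example 2.3:** Consider matching pennies with payoffs 0 and 1, and let $\epsilon<1$. If one player uses a pure strategy in an $\epsilon$-translucent equilibrium, then Lemma 2.2 forces the other to use the pure best response. The first player then violates the lemma. So both players must mix. ∎

### 2.2 Characterizing Credible Equilibrium

The deletion argument of Halpern and Pass adapts directly. Let $Y$ be a product of nonempty strategy sets, and let $\pi$ be a distribution on $Y_{-i}$. Call $a\in\Sigma_i$ an $\epsilon$-*reply to $\pi$ within $Y$* if, for each $a'\in\Sigma_i$, there is a distribution $\nu$ on $Y_{-i}$, within total variation distance $\epsilon$ of $\pi$, such that $u_i(a,\pi)\ge u_i(a',\nu)$.

Let $Z_i^0=\Sigma_i$, and let $Z_i^{k+1}$ consist of the strategies that are $\epsilon$-replies within $Z^k$ to some distribution. These sets are nonempty, because a best response is an $\epsilon$-reply. They decrease with $k$, because enlarging $Y$ preserves $\epsilon$-replies. Let $Z$ be their limit. Then $Z_i$ is exactly the set of $i$'s $\epsilon$-replies within $Z$. For $\epsilon=1$, this process is iterated deletion of minimax dominated strategies.

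**Proposition 2.4:** *The following are equivalent:*

*(a) $\mu$ is a credible $\epsilon$-translucent equilibrium;*

*(b) $\mu$ is supported on $Z$, and for each $i$, every strategy in the support of $\mu_i$ is an $\epsilon$-reply to $\mu_{-i}$ within $Z$.*

**Proof:**

**(a) ⇒ (b):** We claim that $\mathit{SRAT}_i^k$ at $\omega$ implies $\mathbf s_i(\omega)\in Z_i^k$. This is trivial for $k=0$. If it is true for $k$ and $\mathit{SRAT}_i^{k+1}$ holds, then $i$'s actual and counterfactual beliefs about the others' strategies are concentrated on $Z^k_{-i}$. Each counterfactual belief is within $\epsilon$ of the actual one. So $\mathit{RAT}_i$ makes her strategy an $\epsilon$-reply within $Z^k$ to her actual belief. This proves the claim. Applying the same argument on $\Omega'$, with $k$ large, gives (b).

**(b) ⇒ (a):** For each $a\in Z_i$, choose distributions $\pi_i^a$ and $\nu_i^{a,a'}$ witnessing that $a$ is an $\epsilon$-reply within $Z$. Take $\pi_i^a=\mu_{-i}$ when $a$ is in the support of $\mu_i$. For $a\notin Z_i$, take $\pi_i^a$ and all the $\nu_i^{a,a'}$ to be one arbitrary distribution.

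A state is a pair $(\sigma,h)$, where $\sigma$ is the profile played and $h$ lists a function $h_i:\Sigma_i\to\Sigma_{-i}$ for each player. For $a'\ne\sigma_i$, put $f((\sigma,h),i,a')=((a',h_i(a')),h)$. When $i$ plays $a$, she believes that she plays $a$, that $\sigma_{-i}$ has distribution $\pi_i^a$, and that each $h_i(a')$ independently has distribution $\nu_i^{a,a'}$. She assigns fixed arbitrary values to the other $h_j$.

Every player's beliefs are a function of her own strategy, so this is an $\epsilon$-counterfactual structure. By induction on $k$, $\mathit{SRAT}_i^k$ holds wherever $\sigma_i\in Z_i$. Let $\Omega'$ consist of the states where $\sigma$ is in the support of $\mu$. ∎

Every Nash equilibrium satisfies (b), so credible equilibria always exist.

## 3 Reaching Equilibrium by Deletion

In a *protocol*, each player knows only her own utility function. The players write bits on a public board, and at the end each names her own mixed strategy. Private computation is unrestricted. The cost is the worst-case number of bits written. A randomized protocol may use shared coins, and must succeed with probability at least $2/3$ on every game.

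We first reduce each player's payoffs to a single reply function. Let $\ell_i(a)=\min_{\tau\in Z_{-i}}u_i(a,\tau)$. For $\tau\in Z_{-i}$, let $b_i(\tau)$ be a strategy $a\in\Sigma_i$ that maximizes $(1-\epsilon)u_i(a,\tau)+\epsilon\ell_i(a)$.

**Lemma 3.1:** *Suppose that a distribution $\pi$ on $Z_{-i}$ gives the event $b_i=a$ a probability that is positive and at least $1-\epsilon$. Then $a$ is an $\epsilon$-reply to $\pi$ within $Z$. In particular, $b_i$ takes values in $Z_i$.*

**Proof:** Let $\pi'$ be $\pi$ conditioned on the event, so that $\pi\ge(1-\epsilon)\pi'$ pointwise. For every $a'$,
$$u_i(a,\pi)\ \ge\ (1-\epsilon)u_i(a,\pi')+\epsilon\ell_i(a)\ \ge\ (1-\epsilon)u_i(a',\pi')+\epsilon\ell_i(a').$$
The last expression is $u_i(a',\nu)$, where $\nu$ consists of $(1-\epsilon)\pi'$ together with mass $\epsilon$ on a profile attaining $\ell_i(a')$. Since $\pi$ and $\nu$ share mass $1-\epsilon$, they are within distance $\epsilon$. For the final claim, let $\pi$ be a point mass. ∎

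**Theorem 3.2:** *If $\epsilon\ge1-2^{-\lceil n/2\rceil}$, then a deterministic protocol of cost $O(n^2)$ finds a credible $\epsilon$-translucent equilibrium in every $n$-player game with two strategies per player and real payoffs.*

**Proof:** The players first compute $Z$, announcing their sets $Z_i^k$ in each of at most $n+1$ rounds.

A *subcube* is a product $C$ of nonempty sets $C_i\subseteq Z_i$. Player $i$ is *free* in $C$ if $|C_i|=2$, and $\dim C$ is the number of free players. Put
$$n'=\dim Z,\qquad d=\lfloor n'/2\rfloor,\qquad \gamma=2^{d-n'}\ge1-\epsilon.$$
View $b_i$ as a function on $Z$ that ignores coordinate $i$. A strategy $a$ of player $i$ *occurs* in $C$ if $b_i=a$ somewhere on $C$. It is *frequent* in $C$ if $b_i=a$ on at least a fraction $\gamma$ of $C$. If $\dim C\le d$, the two notions coincide.

By Lemma 3.1 and Proposition 2.4, it suffices to find a subcube in which every strategy of the subcube is frequent. The uniform distribution on it is then a credible equilibrium. Players with $|Z_i|=1$ have constant $b_i$, and always satisfy this requirement.

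To *shrink* a subcube, repeatedly choose a free player with a strategy that is not frequent in the current subcube, and delete that strategy. Stop when there is no such player. Shrinking $Z$ gives a sequence $Z=C^0\supset C^1\supset\cdots$, ending in a subcube $C$. If player $i$ deletes $a$ from $C^k$, then
$$|\{\sigma\in C^k:b_i(\sigma)=a\}|<\gamma|C^k|=2^{d-k}.\tag{1}$$
Call her other strategy the *kept* strategy.

Suppose first that $\dim C>d$. By (1), each kept strategy is the value of its $b_i$ on more than half of $C$. It is therefore frequent, since $\gamma\le1/2$. The free players' strategies are frequent because shrinking has stopped. So $C$ is the required subcube.

Otherwise, start with $D=C$. While $\dim D<d$ and some player $i$ has a strategy outside $D_i$ that occurs in $D$, add one such strategy. There are two possible outcomes.

**Case 1: $\dim D=d$.** The added strategies occur in $D$, as do both strategies of each player who is free in $C$. Consider the strategy kept at the step from $C^k$. The set $D\cap C^k$ contains $C$, and is obtained from $D$ by fixing at most $k$ coordinates. It therefore has at least $2^{d-k}$ points. By (1), the kept strategy occurs in it. So every strategy of $D$ occurs in $D$, and hence is frequent.

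**Case 2: $\dim D<d$.** Then $b_i(D)\subseteq D_i$ for every $i$. Shrink $D$. Only strategies that do not occur are deleted, so these inclusions continue to hold for the current subcube. At the end, the free players' strategies are frequent. For any other player, $b_i$ is constantly equal to her remaining strategy.

There are $O(n)$ deletions and additions in all. Each is selected by having every player announce $O(1)$ bits. ∎

## 4 A Lower Bound on Communication

We now show that Theorem 3.2 is optimal up to the constant in the exponent.

**Theorem 4.1:** *There is a constant $c>0$ such that, for all sufficiently large $n$ and all $\epsilon\le1-2^{-cn}$, the following holds. Every randomized protocol that finds an $\epsilon$-well-supported Nash equilibrium in all $n$-player games with two strategies per player and payoffs in $\{0,1\}$ has cost at least $2^{cn}$. The same is true for $\epsilon$-translucent equilibrium.*

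The last sentence follows from the rest by Lemma 2.2.

We reduce from a two-party problem. A digraph $H$ with vertex set $V$ and a start vertex $o$ is public, as is a function $g:\Lambda\times\Lambda\to\{0,1\}$. Alice holds a symbol of $\Lambda$ for each edge of $H$, and so does Bob. The subgraph $G$ consists of the edges on whose two symbols $g$ equals 1. A vertex is a *solution* if its pair (in-degree, out-degree) in $G$ differs from $(1,1)$, except that $o$ is a solution if its pair differs from $(0,1)$.

**Theorem 4.2** (Göös and Rubinstein 2018, Lemmas 3 and 4)**:** *There are a fixed finite $\Lambda$, a fixed $g$, and a fixed degree bound such that, for all large $N$, there is a digraph $H$ with at most $N$ vertices, obeying the degree bound, for which finding a solution has randomized communication complexity at least $N/(\log N)^{O(1)}$.*

Let Alice's *label* $\alpha_v$ list her symbols on all edges with an endpoint within distance 2 of $v$ in $H$, ignoring directions. Define Bob's label $\beta_v$ in the same way. After padding, labels belong to a finite set $L$ that does not depend on $N$.

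### 4.1 From Paths to Fixed Points

Keep an edge $(u,v)$ of $G$ if $u$ has out-degree 1, $v$ has in-degree 1, $v\notin\{u,o\}$, and $(v,u)$ is not in $G$. The kept edges form disjoint directed paths and cycles. Every cycle has length at least 3, and no kept edge enters $o$. Call a vertex *used* if it is $o$ or lies on a kept edge. An *endpoint* is a used vertex that has no outgoing kept edge, or that differs from $o$ and has no incoming kept edge.

**Lemma 4.3:** *Every endpoint is a solution or is adjacent in $G$ to a solution.*

**Proof:** Suppose that neither $u$ nor any neighbor of $u$ is a solution. If $u=o$, its unique outgoing edge is kept. If $u\ne o$, it has one incoming and one outgoing edge. Both are kept unless $u$ lies on a loop or a 2-cycle, in which case neither is kept and $u$ is not used. So $u$ is not an endpoint. ∎

Let $e_v$ be the unit vector of $\mathbb R^V$ at $v$. Let $K$ be the union of $\{e_o\}$ and the segments $[e_u,e_v]$ over all kept edges $(u,v)$. Give each segment arc length 1. For $t\in[-1,1]$, let $\Phi_t:K\to K$ move a point a signed distance $t$ along its path or cycle, stopping if it reaches an end.

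For $p\in\mathbb R^V$, put $\rho(p)=\min_{z\in K}\|p-z\|_\infty$. When $\rho(p)<1/10$, define
$$q_v=\max(p_v-1/10,\,0),\qquad \hat p=q/\|q\|_1.$$
If $z$ is a nearest point of $K$, then the support of $q$ is contained in that of $z$, and $q_v\ge z_v-1/5$ for all $v$. Hence $\|q\|_1\ge3/5$ and $\hat p\in K$.

Let $t(p)$ be $3-60\rho(p)$ truncated to $[-1,1]$, and let $\lambda(p)$ be $3-30\rho(p)$ truncated to $[0,1]$. Define the probability vector
$$F(p)=\begin{cases}\lambda(p)\,\Phi_{t(p)}(\hat p)+(1-\lambda(p))\,e_o&\text{if }\rho(p)<1/10,\\ e_o&\text{otherwise.}\end{cases}$$
Thus $F$ takes one step forward when $\rho\le1/30$. As $\rho$ grows to $2/30$, this turns into one step backward. As $\rho$ grows further to $1/10$, the value moves to $e_o$.

**Lemma 4.4:**

*(a) $F(p)$ is determined by $p$ and the labels $\alpha_v,\beta_v$ of the vertices with $p_v>2/5$.*

*(b) $\|F(p)-F(p')\|_1\le250\,\|p-p'\|_\infty$ for all $p,p'\in\mathbb R^V$.*

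*(c) If $\|F(p)-p\|_\infty\le1/30$, then exactly one vertex has $p_v>1/10$, and it is an endpoint.*

**Proof:** For (a), suppose that $z\in K$ and $\|p-z\|_\infty<1/10$. Some vertex $v$ has $z_v\ge1/2$, and therefore $p_v>2/5$. The labels of $v$ determine all kept edges incident to $v$ or to a neighbor of $v$. So the stated labels determine whether $\rho(p)<1/10$. If it is, they also determine $\rho(p)$ and every $\Phi_t(\hat p)$.

For (b), let $\delta=\|p-p'\|_\infty$. We may assume that $\delta<1/100$, since the left side is at most 2. We have $|\lambda(p)-\lambda(p')|\le30\delta$ and $|t(p)-t(p')|\le60\delta$. If either point has $\rho\ge1/10$, the left side is at most $60\delta$.

Otherwise, $q$ and $q'$ each have at most two nonzero entries. So $\|q-q'\|_1\le4\delta$, and
$$\|\hat p-\hat p'\|_1\le\frac{2\|q-q'\|_1}{\|q\|_1}\le14\delta<2.$$
The supports of $\hat p$ and $\hat p'$ therefore meet, so the two points lie on one segment or on two adjacent segments. In either case their arc distance is at most their $\ell_1$ distance. The map $\Phi_t$ does not increase arc distance, and $\ell_1$ distance is at most twice arc distance. Hence
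$$\|F(p)-F(p')\|_1\le2(14\delta+60\delta)+2\cdot30\delta\le250\delta.$$

For (c), the hypothesis shows that
$$F(p)\in K\quad\text{implies}\quad\rho(p)\le1/30.\tag{2}$$
Since $F(p)\in K$ whenever $\rho(p)\le2/30$ or $\rho(p)\ge1/10$, either $\rho(p)\le1/30$ or $2/30<\rho(p)<1/10$.

Let $S=\{v:p_v>1/10\}$. This is the support of $\hat p$, so it consists of one used vertex or the two ends of a kept edge. By hypothesis, $S$ is contained in the support of $F(p)$. Write $\mathrm{succ}$ and $\mathrm{pred}$ for successor and predecessor along kept edges, with a vertex mapped to itself when it has none.

If $\rho(p)\le1/30$, then $F(p)=\Phi_1(\hat p)$, so $S\subseteq\mathrm{succ}(S)$. The tail of a kept edge is not the successor of either of its ends, because there are no 2-cycles. So $S=\{u\}$ with $\mathrm{succ}(u)=u$, and $u$ is an endpoint.

If $2/30<\rho(p)<1/10$, then $t(p)=-1$, so $S\subseteq\mathrm{pred}(S)\cup\{o\}$. The head of a kept edge is neither $o$ nor the predecessor of either end. So $S=\{u\}$. If $u=o$, then $F(p)=e_o$, contradicting (2). Thus $u\ne o$ and $\mathrm{pred}(u)=u$, and again $u$ is an endpoint. ∎

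### 4.2 From Fixed Points to Games

Set $\eta=2^{-14}$, $T=1/\eta$, and $k=\lfloor n/(3T)\rfloor$. Apply Theorem 4.2 with
$$N=\left\lfloor e^{\eta^2k/4}/(1+|L|)\right\rfloor.$$
Let $W$ be the disjoint union of $V$ and $V\times L$, so that $|W|\le e^{\eta^2k/4}$.

Write $\langle x,y\rangle=\frac1k\sum_jx_jy_j$ for $x,y\in\mathbb R^k$. Fix *codewords* $c_w\in\{-1,1\}^k$, for $w\in W$, such that $|\langle c_w,c_{w'}\rangle|\le\eta$ whenever $w\ne w'$. They exist because, by Hoeffding's inequality, a random pair fails this condition with probability at most $2e^{-\eta^2k/2}$, and there are fewer than $|W|^2/2$ pairs.

We need two properties of the codewords. First, if $R\in\mathbb R^W$ and $\|R\|_1\le1$, then $E(R)=\sum_wR_wc_w$ lies in $[-1,1]^k$, and
$$|\langle E(R),c_w\rangle-R_w|\le\eta\quad\text{for all }w.\tag{3}$$
Second,
$$\text{each }y\in[-1,1]^k\text{ has }\langle y,c_w\rangle>1/5\text{ for fewer than 30 indices }w.\tag{4}$$
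Indeed, summing over 30 such indices and applying Cauchy–Schwarz would give $6<\sqrt{30+900\eta}$, which is false.

**The players.** There are three teams, $P$, $A$, and $B$. Each has $kT$ players, indexed by $(j,t)\in\{1,\dots,k\}\times\{1,\dots,T\}$. The strategies are $-1$ and $1$. Any remaining players have payoff 0 and affect nobody.

At a pure profile, the *state* $y^X\in[-1,1]^k$ of team $X$ has as its $j$th coordinate the average strategy of the players $(j,1),\dots,(j,T)$. The team's *readings* are the numbers $r_w^X=\langle y^X,c_w\rangle$, for $w\in W$. Write $p=(r_v^P)_{v\in V}$.

**The targets.** Each team has a *target* $R^X\in\mathbb R^W$, which is a function of the readings. Let $\phi(x)$ be $10x-2$ truncated to $[0,1]$. Teams $A$ and $B$ report the labels of the vertices at which $p$ is large:
$$R^A=\frac1{30}\sum_{v\in V}\phi(p_v)\,e_{(v,\alpha_v)},\qquad R^B=\frac1{30}\sum_{v\in V}\phi(p_v)\,e_{(v,\beta_v)}.$$
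By (4), both targets have $\ell_1$ norm at most 1.

Team $P$ tries to compute $F(p)$. For each $v$ with $p_v>2/5$, it guesses that $\alpha_v$ is the label $l$ maximizing $r^A_{(v,l)}$, with ties broken in a fixed way. It guesses $\beta_v$ from $r^B$ similarly. If some input of Alice and Bob agrees with all the guesses, then $R^P$ is the vector $F(p)$ for that input, extended by zeros to $W$. By Lemma 4.4(a), the choice of input does not matter. If no input agrees, then $R^P=e_o$.

**The payoffs.** Player $(j,t)$ of team $X$ evaluates $R^X$ at the current profile, with her own strategy replaced by 1. Her *instruction* is 1 if $E(R^X)_j\ge-1+2t/T$, and $-1$ otherwise. She gets payoff 1 if she follows her instruction, and 0 if not.

Her instruction depends only on the other players' strategies. Team $P$'s utility functions are public, team $A$'s are known to Alice, and team $B$'s are known to Bob.

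### 4.3 Analyzing the Equilibria

Let $\zeta=6e^{-\eta k/4}$, and let $\mu$ be an $\epsilon$-well-supported Nash equilibrium of this game with $\epsilon<1-2\zeta$. Write $\bar y^X$, $\bar r^X$, and $\bar p$ for expectations under $\mu$. Call a pure profile *typical* if all $3|W|$ readings are within $\eta$ of their expectations.

Each reading is an average of $kT$ independent random variables with values in $[-1,1]$. By Hoeffding's inequality, the probability that a profile is not typical is at most
$$6|W|e^{-\eta^2kT/2}\le6e^{\eta^2k/4-\eta k/2}\le\zeta.$$
Replacing one player's strategy changes a reading by at most $2/(kT)\le\eta$. So at a typical profile, the readings that any player uses are within $2\eta$ of their expectations.

**Lemma 4.5:** *Let $\|R\|_1\le1$. Suppose that, at every typical profile, the target evaluated by each member of team $X$ is within $\ell_1$ distance $\kappa$ of $R$. Then $|\bar r_w^X-R_w|\le\kappa+3\eta$ for all $w$.*

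**Proof:** If a player has the same instruction at every typical profile, then that strategy earns at least $1-\zeta$ and the other earns at most $\zeta$. Since $\epsilon<1-2\zeta$, she plays it with probability 1.

Fix $j$, and let $x=E(R)_j$. At typical profiles, the number that player $(j,t)$ compares with $-1+2t/T$ is within $\kappa$ of $x$. So she surely plays 1 if $-1+2t/T\le x-\kappa$, and surely plays $-1$ if $-1+2t/T>x+\kappa$. Counting these players gives
$$x-\kappa-2/T\le\bar y_j^X\le x+\kappa.$$
Thus $\|\bar y^X-E(R)\|_\infty\le\kappa+2\eta$, and the result follows from (3). ∎

**Lemma 4.6:** $\|F(\bar p)-\bar p\|_\infty\le1/30$.

**Proof:** Let $R$ be team $A$'s target evaluated at $\bar p$, and let $p$ be the vector used by some player at a typical profile. By (4), which applies to $\bar y^P$ as well, fewer than 60 vertices have $\phi(p_v)$ or $\phi(\bar p_v)$ nonzero. For each of them, the two values differ by at most $20\eta$. So Lemma 4.5 applies to team $A$ with $\kappa=40\eta$. It follows that, at typical profiles, the readings of team $A$ that any player uses are within $45\eta$ of the entries of $R$.

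Now consider a member of $P$ at a typical profile. If she finds $p_v>2/5$, then $\bar p_v>3/10$. Hence $R_{(v,\alpha_v)}=1/30$, while $R_{(v,l)}=0$ for $l\ne\alpha_v$. Since $90\eta<1/30$, she guesses $\alpha_v$ correctly. The same argument applies to $\beta_v$.

Her target is therefore the true $F(p)$, and $\|p-\bar p\|_\infty\le2\eta$. By Lemma 4.4(b), Lemma 4.5 applies to team $P$ with the vector $F(\bar p)$ and $\kappa=500\eta$. We conclude that $\|\bar p-F(\bar p)\|_\infty\le503\eta<1/30$. ∎

**Proof of Theorem 4.1:** Take $c=2^{-46}$. Since $\eta k/4=2^{-28}n/12-O(1)$, we have $2\zeta<2^{-cn}$ for large $n$. So every $\epsilon\le1-2^{-cn}$ satisfies $\epsilon<1-2\zeta$.

Given a protocol for finding an $\epsilon$-well-supported Nash equilibrium, Bob simulates team $B$ and Alice simulates everyone else. When the protocol succeeds, Alice knows the mixed strategies of team $P$, and hence $\bar p$. By Lemmas 4.6 and 4.4(c), she obtains an endpoint $u$. She sends $u$ to Bob, who replies with $\beta_u$. By Lemma 4.3, she can now identify and announce a solution.

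These last steps cost $O(\log N)$ bits. By Theorem 4.2, the protocol has cost at least $N/(\log N)^{O(1)}-O(\log N)$. Since $\ln N=2^{-42}n/12-O(1)$, this exceeds $2^{cn}$ for large $n$. ∎

**Remark 4.7:** The bound does not depend on exact rationality. If players ignore gains of at most $\delta$ from switching, the proof of Lemma 2.2 yields an $(\epsilon+\delta)$-well-supported Nash equilibrium. So the bound persists whenever $\epsilon+\delta\le1-2^{-cn}$. ∎

## 5 Finding Equilibrium with Payoff Queries

In Theorem 3.2, each player may inspect her entire payoff table. We now charge for inspection. A *payoff query* names a pure profile and returns every player's payoff there. In this model the transition occurs exactly at $\epsilon=1$.

The algorithm below has two stages. The first is iterated best response, which Wang et al. (2023) use to find a rationalizable profile. The second is in the spirit of the saddlepoint search of Bienstock et al. (1991).

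**Theorem 5.1:**

*(a) In every finite game, a pure credible $1$-translucent equilibrium can be found deterministically with $O(m^2)$ payoff queries, where $m=\sum_i|\Sigma_i|$.*

*(b) Let $\epsilon<1$ and $n\ge3$. A randomized algorithm that finds an $\epsilon$-translucent equilibrium with probability at least $2/3$, in all $n$-player games with two strategies per player and payoffs in $\{0,1\}$, makes at least $2^n/12$ queries in the worst case.*

**Proof:** For (a), note that a best response to a profile in $Z^k_{-i}$ lies in $Z_i^{k+1}$, and that $Z^m=Z$. So $m$ rounds of simultaneous best responses lead from any profile to some $z\in Z$. Each round takes at most $m$ queries.

Set $w_i(a)=u_i(a,z_{-i})$ for all $i$ and $a\in\Sigma_i$. For $t=1,\dots,m+1$, let each $\sigma_i^t$ maximize $w_i$, query $\sigma^t$, and replace $w_i(\sigma_i^t)$ by $\min(w_i(\sigma_i^t),u_i(\sigma^t))$.

Throughout, each $w_i(a)$ is the payoff of $a$ against some profile in $Z_{-i}$. This is true initially. If it is true before step $t$, then a maximizer of $w_i$ is a 1-reply within $Z$. So $\sigma^t\in Z$, and it remains true.

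Let $w_i^*$ be the final maximum of $w_i$. If $u_i(\sigma^t)<w_i^*$, then $i$ never selects $\sigma_i^t$ after step $t$, because the maximum of $w_i$ is always at least $w_i^*$. Each of the $m$ strategies is responsible for at most one such step. Hence some $\sigma^t$ satisfies $u_i(\sigma^t)\ge w_i^*$ for all $i$. Each $\sigma_i^t$ is then a 1-reply to $\sigma^t_{-i}$ within $Z$, and Proposition 2.4 applies.

For (b), let $h=\lfloor(n-1)/2\rfloor$, and let $h$ pairs of players play matching pennies. One further player, the observer, affects nobody else. She gets payoff 1 except at one hidden profile of these $2h+1$ players, where she gets 0. If $n$ is even, add a player who has payoff 0 and affects nobody.

By Example 2.3, all $2h$ paired players mix in any equilibrium. So the observer's strategy in the hidden profile has expected payoff below 1. Her other strategy pays 1 under every counterfactual belief. She must therefore play that other strategy with probability 1.

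Choose the hidden profile uniformly, and fix the coins of an algorithm that makes at most $Q$ queries. Consider its run when the observer's payoff is always reported as 1. The actual run differs from this one with probability at most $Q/2^{2h+1}$. The output of this run is correct for at most half of the hidden profiles. Thus $2/3\le1/2+Q/2^{2h+1}$, which gives $Q\ge2^n/12$. ∎

## 6 Discussion

Unrestricted translucency makes equilibrium easy to reach. We have shown that, in the worst case over games with many players, an exponentially small guaranteed chance of going unnoticed removes this advantage. In particular, for fixed $\epsilon<1$, no procedure in which the players make polynomially many short announcements, each based on their own payoffs and on earlier announcements, can always find an $\epsilon$-translucent equilibrium. This rules out every deletion procedure of that form, whatever notion of domination it uses.

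CCBR is not the source of the difficulty. With two strategies per player, the set $Z$ can be computed with $O(n^2)$ bits for every $\epsilon$. The difficulty comes from requiring beliefs to agree with independently mixed strategies. Independence is used in the concentration bound of Section 4.3. By contrast, correlated equilibria can be found with communication polynomial in the number of players and the precision of the payoffs (Hart and Mansour 2010).

Two questions remain open. The first is the constant in the exponent of the threshold. We have not tried to optimize $c$, and we do not know whether the $1/2$ in Theorem 3.2 can be lowered. The second is how the threshold depends on the number of strategies when the number of players is fixed, since our concentration argument needs many players.
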